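\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{excess}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Kernels of Weighted Cooperative Matching Games Are Topologically Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We show that every non-empty finite simplicial complex is homeomorphic to the kernel of a matching game with edge weights in $\{1,2,4\}$. With unit weights and an empty core, the same holds up to one extra isolated point, and also up to homotopy. In contrast, in every weighted matching game the part of the kernel that lies in the leastcore is contractible.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the members of a network pair up to earn money, and then argue about how to split the total. A \emph{matching game} models this situation by a graph $G=(V,E)$ with weights $w:E\to\R_{\ge0}$. The players are the nodes, and a coalition $S\subseteq V$ is worth $\nu(S)$, the largest weight of a matching in $G[S]$. An \emph{allocation} is a vector $x\in\R^V$ with $x(V)=\nu(V)$, and it gives $S$ the \emph{excess} $\ex(x,S):=x(S)-\nu(S)$.

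A player $u$ who wants money from a player $v$ will point to the worst-treated coalition that she can form without him. Its excess is
$$s_{uv}(x):=\min\{\ex(x,S): u\in S,\ v\notin S\}.$$
All such arguments end in a draw precisely on the set
$$K:=\{x \text{ an allocation}: s_{uv}(x)=s_{vu}(x)\text{ for all } u\neq v\}.$$
This set is the \emph{prekernel}. Matching games are superadditive, so it coincides with the \emph{kernel} of Davis and Maschler~\cite{DM65,MPS71}, and we use the shorter name. The nucleolus lies in $K$~\cite{Sch69}. It also lies in the \emph{leastcore} $P$, the polytope of non-negative allocations whose smallest excess is as large as possible.

K\"onemann, Pashkovich and Toth~\cite{KPT20} found a compact description of $P$ and used it to compute the nucleolus in polynomial time. They recall in passing that the prekernel of a general cooperative game can be disconnected, and in their worked example they identify the nucleolus by showing that $K\cap P$ is a single point. What shapes can $K$ and $K\cap P$ have in a matching game?

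By a \emph{complex} we mean a non-empty finite simplicial complex, which we identify with its geometric realization. A kernel is a non-empty finite union of polytopes~\cite{MP66}, so it is homeomorphic to a complex. Our main result says that there is no other restriction.

\begin{theorem}\label{thm:main}
For every complex $\Delta$ there is a matching game with weights in $\{1,2,4\}$ and non-empty core whose kernel is homeomorphic to $\Delta$.
\end{theorem}

Thus the outcomes of pairwise bargaining on a network can form a circle, a Klein bottle or a sphere of any dimension. None of these can occur as $K\cap P$.

\begin{theorem}\label{thm:retract}
In every matching game there is a retraction of $P$ onto $K\cap P$ that is $1$-Lipschitz in the maximum norm. In particular, $K\cap P$ is contractible.
\end{theorem}

Most of Theorem~\ref{thm:main} survives when the weights are dropped and the core is empty.

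\begin{theorem}\label{thm:unit}
For every complex $\Delta$ there are two matching games with unit weights and empty core such that
\begin{enumerate}[(i)]
\item in the first, the leastcore is a single point, this point is isolated in $K$, and the rest of $K$ is homeomorphic to~$\Delta$;
\item in the second, $K$ is homotopy equivalent to $\Delta$.
\end{enumerate}
\end{theorem}

One point of $K$ is easy to find, but our constructions show that global questions about $K$ are intractable.

\begin{corollary}\label{cor:hard}
For matching games with unit weights and empty core, it is PSPACE-complete to decide whether two given rational points of $K$ lie in the same connected component, and it is undecidable whether $K$ is simply connected.
\end{corollary}

Our approach starts from a lemma of~\cite{KPT20}: at a leastcore allocation, every node is exposed by some matching of minimum excess. Kernel allocations have the same property, even far from the leastcore. In Section~\ref{sec:kernel} we use it to turn the equations $s_{uv}=s_{vu}$ into local conditions. On the leastcore, the universal matchings of~\cite{KPT20} settle all of these conditions except those on a fixed set of disjoint edges. The remaining ones describe the fixed points of a $1$-Lipschitz map, and this gives Theorem~\ref{thm:retract}.

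Outside the leastcore, the local conditions let single nodes compute maxima, and let triangles subtract these maxima from the total payoff. In Section~\ref{sec:realize} we use this to encode an entire complex in the one equation $x(V)=\nu(V)$.

\subsection{Related Work}

Disconnected kernels of general games go back to Kopelowitz~\cite{Ko67} and Stearns~\cite{St68}. For structured classes, the results we know point the other way. The kernel of a convex game is a point~\cite{MPS71}. The kernel of an assignment game, that is, a matching game on a bipartite graph, lies in the core~\cite{Dr98}, and the kernel of a permutation game lies in the leastcore~\cite{So15}. By~\cite{Dr98} and Theorem~\ref{thm:retract}, bipartite graphs have contractible kernels. The graphs in Theorem~\ref{thm:main} are bipartite apart from pendant triangles.

For matching games on general graphs, attention has gone to $K\cap P$; see the survey~\cite{BBJPY23} for background. A point of this set can be found in polynomial time~\cite{FKK01}. When the core is non-empty, Bateni et al.~\cite{BHIM10} identified $K\cap P$ with the balanced outcomes of network bargaining, whose structure was analysed by Kleinberg and Tardos~\cite{KT08}. We have not found earlier work on which topological types occur as kernels of matching games. Universality theorems are known for Nash equilibria~\cite{BV14,Da03}.

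Several tools are borrowed. Lemma~\ref{lem:blocks} is a weighted form of Gallai's lemma, with the usual proof~\cite{LP86}, and it parallels the decompositions in~\cite{KP03,KPT20}. The map in the proof of Theorem~\ref{thm:retract} is Rochford's rebargaining map~\cite{Ro84}, applied to part of the graph. Kanoria et al.~\cite{KBBCM11} used the Lipschitz property of bargaining dynamics to prove convergence. The passage from fixed points to retracts is a special case of a theorem of Bruck~\cite{Br73}.

\subsection{Leastcore and Kernel of Matching Games}

We assume $|V|\ge2$. Let $\eps(x):=\min_{S\subseteq V}\ex(x,S)$, so that $\eps(x)\le 0$. As in~\cite{KPT20}, $\eps_1$ is the maximum of $\eps(x)$ over all allocations $x\geq0$, and $P$ is the set of maximizers. If $\eps_1=0$ then $P$ is the core, and otherwise the core is empty.

For a matching $M$, or a single edge, we write $\ex(x,M):=x(V(M))-w(M)$. If $x\geq 0$ then $\eps(x)$ is the minimum of $\ex(x,M)$ over all matchings, and we call the minimizers \emph{$x$-tight}. An edge is \emph{blocking} if its excess is negative, and \emph{neutral} if its excess is zero.

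Two nodes $u,v$ are \emph{twins} if exchanging them, and fixing all other nodes, is an automorphism of $(G,w)$. In this case $s_{uv}(x)-s_{vu}(x)=x(u)-x(v)$, so every $x\in K$ pays twins equally.

\section{Kernel Formulation}\label{sec:kernel}

In this section we derive local conditions for membership in $K$, and then prove Theorem~\ref{thm:retract}.

\subsection{Critical Allocations, Blocks}

An allocation $x$ is \emph{critical} if $x\geq 0$ and every node is exposed by some $x$-tight matching. We will use the following weakening of the kernel equations:
\begin{equation}\label{eq:weak}
s_{uv}(x)=\eps(x)\iff s_{vu}(x)=\eps(x)\qquad\text{for all } u\ne v.
\end{equation}

\begin{lemma}\label{lem:critical}
Every allocation satisfying \eqref{eq:weak} is critical.
\end{lemma}
\begin{proof}
Fix $v\in V$. We claim that some coalition of minimum excess avoids $v$. If $\eps(x)=0$, take the empty one. Otherwise a coalition of minimum excess misses some node $u$. If it contains $v$, then $s_{vu}(x)=\eps(x)$, so $s_{uv}(x)=\eps(x)$, and the claim follows.

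Let $S$ be a coalition as in the claim. Then $x(v)\ge\ex(x,S\cup\{v\})-\ex(x,S)\ge0$. As $v$ was arbitrary, $x\geq0$. Hence a maximum weight matching of $G[S]$ is $x$-tight, and it exposes $v$. \qed
\end{proof}

Let $E^-$ be the set of blocking edges. The \emph{blocks} of $x$ are the node sets of the connected components of $(V,E^-)$. A block is \emph{trivial} if it has one node.

\begin{lemma}\label{lem:blocks}
Let $x$ be critical.
\begin{enumerate}[(i)]
\item No $x$-tight matching exposes two nodes of the same block.
\item For any choice of one node from each block, some $x$-tight matching $M\subseteq E^-$ exposes exactly the chosen nodes. In particular, blocks have odd size.
\item Every blocking edge $uv$ lies on an odd cycle of blocking edges. If all cycles through $uv$ have constant edge weight, then $x(u)=x(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the set of $x$-tight matchings contained in $E^-$. If $M$ is $x$-tight then $M\cap E^-\in\mathcal N$. So every node is exposed by a member of $\mathcal N$, and it suffices to prove (i) for $\mathcal N$. If $M,M'\in\mathcal N$ and $Q$ is a component of $M\triangle M'$, then $M\triangle Q$ and $M'\triangle Q$ have total excess $2\eps(x)$, so both are in $\mathcal N$.

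(i) Choose a counterexample $M\in\mathcal N$, exposing $u$ and $v$, with the distance from $u$ to $v$ in $(V,E^-)$ as small as possible. This distance is at least two, since adding a blocking edge lowers the excess. Let $t$ be an inner node of a shortest path from $u$ to $v$. By minimality $M$ covers $t$. Let $M'\in\mathcal N$ expose $t$, and let $Q$ be the path in $M\triangle M'$ that starts at $t$. Each of $u,v$ can lie on $Q$ only as its other end. So $M\triangle Q$ exposes $t$ and at least one of $u,v$, contradicting minimality.

(ii) For each block $B$, take a member of $\mathcal N$ exposing the chosen node of $B$, and restrict it to $B$. The restriction has minimum excess among matchings of blocking edges in $B$, and by (i) it covers the rest of $B$. Take the union of the restrictions.

(iii) Let $M,M'\in\mathcal N$ expose $u$ and $v$, respectively. By (i), $M'$ covers $u$. Let $Q$ be the path in $M\triangle M'$ that starts at $u$. The matching $M'\triangle Q$ exposes $u$, so it covers $v$. Hence $Q$ ends at $v$ with an edge of $M$, and $Q$ and $uv$ form an odd cycle. Finally, $\ex(x,M'\cap Q)=\ex(x,M\cap Q)$, which says that $x(u)-x(v)=w(M'\cap Q)-w(M\cap Q)$. \qed
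\end{proof}

\subsection{Description of Kernel}

For distinct nodes $v,u$ define
$$\sigma_{vu}(x):=\min\big(\{x(v)\}\cup\{\ex(x,vt): vt\in E,\ t\ne u\}\big).$$

\begin{lemma}\label{lem:surplus}
Let $x$ be critical and $v\neq u$.
\begin{enumerate}[(i)]
\item We have $s_{vu}(x)=\eps(x)$ if and only if the block of $v$ is non-trivial, or $x(v)=0$, or $v$ has a neutral edge to a node outside the block of $u$.
\item If the blocks of $v$ and $u$ are trivial, then $s_{vu}(x)=\eps(x)+\sigma_{vu}(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give a matching $M$ the cost $\ex(x,M)$ if it covers $v$, and $\ex(x,M)+x(v)$ otherwise. Since $x\ge0$, the least cost of a matching exposing $u$ is $s_{vu}(x)$. If the block of $v$ is non-trivial, Lemma~\ref{lem:blocks}(ii) gives an $x$-tight matching that covers $v$ and exposes $u$.

Now let $\{v\}$ be a block, so that the edges at $v$ have non-negative excess. The least cost of a matching exposing both $u$ and $v$ is $\eps(x)+x(v)$. A matching that exposes $u$ and contains $vt$ costs at least $\eps(x)+\ex(x,vt)$. This bound is attained exactly when some $x$-tight matching exposes $v$, $t$ and $u$. By Lemma~\ref{lem:blocks}, that happens exactly when $t$ and $u$ are in different blocks. Both statements follow. \qed
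\end{proof}

Call a node $v$ \emph{secure} if its block is non-trivial, or $x(v)=0$, or it has neutral edges to two different blocks. For critical $x$, Lemma~\ref{lem:surplus} shows that $v$ is secure if and only if $s_{vu}(x)=\eps(x)$ for all $u\ne v$. A \emph{couple} is a neutral edge with two insecure ends. It is the only neutral edge at either end, so the couples form a matching.

\begin{lemma}\label{lem:local}
If an allocation satisfies \eqref{eq:weak}, then every insecure node lies in a couple. An allocation $x$ is in $K$ if and only if it is critical, every insecure node lies in a couple, and $\sigma_{uv}(x)=\sigma_{vu}(x)$ for every couple $uv$.
\end{lemma}
\begin{proof}
Let $x$ satisfy \eqref{eq:weak}, so that it is critical, and let $v$ be insecure. We first show that $v$ has a neutral edge. If $\eps(x)<0$, some node $u$ lies in a non-trivial block. Then $s_{uv}(x)=\eps(x)$, so $s_{vu}(x)=\eps(x)$, and Lemma~\ref{lem:surplus}(i) gives the edge. If $\eps(x)=0$, let $M$ be a maximum weight matching. Then
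$$0=\sum_{e\in M}\ex(x,e)+x(V\setminus V(M))$$
is a sum of non-negative terms. As $x(v)>0$, a neutral edge of $M$ covers $v$.

Let $vu$ be neutral. All neutral edges at $v$ lead to the block of $u$, so $s_{vu}(x)>\eps(x)$. By \eqref{eq:weak} also $s_{uv}(x)>\eps(x)$. Thus $u$ is insecure and $vu$ is a couple.

Next, suppose that $x$ is critical and every insecure node lies in a couple. We have just seen that this holds for all $x\in K$. By Lemma~\ref{lem:surplus}(i),
\begin{equation}\label{eq:noncouple}
s_{vu}(x)=\eps(x)\qquad\text{whenever $vu$ is not a couple.}
\end{equation}
So only the kernel equations of couples remain, and Lemma~\ref{lem:surplus}(ii) puts them in the stated form. \qed
\end{proof}

We will mostly use the following consequence.
\begin{quote}
$(\dagger)$ Let $x\in K$, let $\{v\}$ be a block, and let $x(v)>0$. Then $v$ has a neutral edge. If it has a neutral edge to a secure node, then it has neutral edges to two different blocks.
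\end{quote}

\subsection{The Kernel Inside the Leastcore}

\begin{proof}[of Theorem~\ref{thm:retract}]
Fix $x^*$ in the relative interior of $P$. This is a universal allocation in the sense of~\cite{KPT20}. A linear inequality that is valid on $P$ and holds with equality at $x^*$ holds with equality on all of $P$.

We first show that $x^*$ satisfies \eqref{eq:weak}. Call a pair $(u,v)$ \emph{bad} if $s_{uv}(x^*)=\eps_1<s_{vu}(x^*)$. A bad pair has $x^*(v)=0$. Otherwise a small transfer from $v$ to $u$ would stay in $P$ and raise the excess of a coalition that has excess $\eps_1$ at $x^*$.

Suppose that $(u,v)$ is bad. Then $u$ lies in every coalition of minimum excess, since adding $v$ to one that avoids $u$ would give $s_{vu}(x^*)=\eps_1$. In particular $\eps_1<0$. A coalition $S$ of minimum excess therefore has $x^*(S)<\nu(S)\le x^*(V)$, so $x^*(v')>0$ for some $v'\notin S$. But $(u,v')$ is bad, a contradiction.

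By Lemmas~\ref{lem:critical} and~\ref{lem:local}, $x^*$ is critical, and its set $C$ of insecure nodes is partitioned into couples. Write $\bar v$ for the partner of $v\in C$, and $\sigma_v:=\sigma_{v\bar v}$. Let $x\in P$. Every $x^*$-tight matching is $x$-tight, so $x$ is critical. An edge $e$ meeting $C$ joins two blocks of $x^*$, so some $x^*$-tight matching $M$ exposes both its ends. Hence
$$\ex(x,e)=\ex(x,M\cup\{e\})-\eps_1\ge0.$$
For $e=v\bar v$ equality holds at $x^*$, and so also at $x$. In particular, the nodes of $C$ form trivial blocks of $x$, and $\sigma_v(x)\geq0$. The equations \eqref{eq:noncouple} for $x^*$ carry over to $x$ as well. By Lemma~\ref{lem:surplus}(ii),
$$K\cap P=\{x\in P:\sigma_v(x)=\sigma_{\bar v}(x)\text{ for all }v\in C\}.$$
This is the set of fixed points of the map $\Phi:P\to\R^V$ given by
$$\Phi(x)(v):=\begin{cases}x(v)+\frac12\big(\sigma_{\bar v}(x)-\sigma_v(x)\big)&\text{if }v\in C,\\ x(v)&\text{otherwise.}\end{cases}$$

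We claim that $\Phi(P)\subseteq P$. The map preserves the total payoff and keeps the edges $v\bar v$ neutral. A node $v\in C$ loses at most $\sigma_v(x)/2$. This is at most half its payoff, and at most half the excess of any edge at $v$ other than $v\bar v$. So $\Phi(x)\ge0$, and all edges meeting $C$ keep non-negative excess. For a matching $M$, let $M'$ consist of its edges that avoid $C$. Then $\ex(\Phi(x),M)\ge\ex(x,M')\ge\eps_1$, as claimed.

Moreover, $\Phi$ is $1$-Lipschitz in the maximum norm. Indeed, the outside option
$$o_v(x):=x(v)-\sigma_v(x)=\max\big(\{0\}\cup\{w(vt)-x(t):vt\in E,\ t\ne\bar v\}\big)$$
is $1$-Lipschitz, and $\Phi(x)(v)=\frac12\big(w(v\bar v)+o_v(x)-o_{\bar v}(x)\big)$ for $v\in C$.

For $0<\gamma<1$ and $x\in P$, the contraction principle gives a unique $y=\rho_\gamma(x)\in P$ with $y=(1-\gamma)x+\gamma\Phi(y)$. The map $\rho_\gamma$ fixes $K\cap P$ pointwise. It is $1$-Lipschitz, because $y'=\rho_\gamma(x')$ satisfies $\|y-y'\|\le(1-\gamma)\|x-x'\|+\gamma\|y-y'\|$. Also $\|y-\Phi(y)\|\le(1-\gamma)\operatorname{diam}P$. By the Arzel\`a--Ascoli theorem, the maps $\rho_\gamma$ converge uniformly along some sequence $\gamma\to1$. The limit is a $1$-Lipschitz retraction of $P$ onto $K\cap P$. A retract of a convex set is contractible. \qed
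\end{proof}

\section{Realizing a Complex}\label{sec:realize}

A \emph{pendant triangle of height $\theta>0$} consists of a node $a$ and two \emph{tips} $b,b'$ of degree two, joined by three edges of weight $2\theta$. We regard an isolated triangle with equal weights as pendant, with two of its nodes designated as tips.

\begin{lemma}\label{lem:triangle}
Every $x\in K$ satisfies
\begin{equation}\label{eq:tips}
x(b)=x(b')=\min\{x(a),\theta\}
\end{equation}
on each pendant triangle. Conversely, let $x\ge0$ be an allocation satisfying \eqref{eq:tips} on each pendant triangle. If all blocking edges lie in pendant triangles and all nodes other than tips are secure, then $x\in K$.
\end{lemma}
\begin{proof}
Let $x\in K$. The tips are twins, so $x(b)=x(b')$. The triangle is the only cycle through any of its edges. If one of them is blocking, then by Lemma~\ref{lem:blocks}(iii) all three are, and $x(a)=x(b)<\theta$. Otherwise the tips form trivial blocks and $x(b)\geq\theta$. If $x(b)>\theta$, then $(\dagger)$ forces $ab$ and $ab'$ to be neutral. So $a$ is secure, and $ab$ is the only neutral edge at $b$, contradicting $(\dagger)$. Hence $x(b)=\theta\le x(a)$.

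For the converse, the blocking edges are those of the pendant triangles with $x(a)<\theta$. In each such triangle the three edges have equal excess, and a matching uses at most one of them. So the edges $bb'$ of these triangles form an $x$-tight matching. Replacing one edge $bb'$ by $ab'$ keeps it tight and exposes $b$. Thus $x$ is critical. In every other pendant triangle $bb'$ is neutral, and by symmetry its ends are both secure or form a couple with $\sigma_{bb'}(x)=\sigma_{b'b}(x)$. Now apply Lemma~\ref{lem:local}. \qed
\end{proof}

\subsection{Register Graphs}

Let $J$ be a finite set of \emph{registers}, holding values $z\in[0,2]^J$. Write $r^+:=\max\{r,0\}$. An \emph{atom} is a function $(z_j-c)^+$ with $j\in J$ and $c\in\{0,1\}$; in particular $z_j$ is an atom. A \emph{term} is a maximum of one or more atoms. We always write a term so that no register occurs twice in it.

A \emph{system} consists of a list $\mathcal S$ of terms, a list $\mathcal A$ of atoms, and a list $\mathcal C$ of constraints $\alpha\le\tau$. In each constraint, $\alpha$ is an atom whose register does not occur in the term $\tau$. Let $T$ be the set of $z\in[0,2]^J$ satisfying all constraints, and put
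$$F(z):=\sum_{\tau\in\mathcal S}\tau(z)+\sum_{(\alpha\le\tau)\in\mathcal C}\tau(z)-2\sum_{\alpha\in\mathcal A}\alpha(z).$$
From a system and an integer $k\ge0$ we build a graph with weights in $\{1,2,4\}$.
\begin{itemize}
\item For each register $j$, take two \emph{roots} $a_j,a_j'$ and two \emph{links} $r_j,r_j'$. Join both links to both roots with weight~$2$.
\item For each $\tau\in\mathcal S$, take a node called a \emph{probe}. For each atom $(z_j-c)^+$ of $\tau$, join it to $a_j$ and $a_j'$ with weight $2-c$.
\item For each constraint $(z_i-c)^+\le\tau$, take a probe for $\tau$ as above. Give it one extra edge, to $a_i$, of weight $2-c$.
\item For each $(z_j-c)^+\in\mathcal A$, attach a pendant triangle of height $2-c$ at $a_j$.
\item Add $k$ isolated triangles with edge weight $2$.
\end{itemize}
For $z\in T$ and $y\in[0,1]^k$, define a vector $x^{z,y}$ as follows. It pays $2-z_j$ to the roots of $j$ and $z_j$ to its links. It pays $\tau(z)$ to a probe for $\tau$, and $2-c-(z_j-c)^+$ to the tips belonging to $(z_j-c)^+$. It pays $y_\ell$ to the nodes of the $\ell$-th isolated triangle.

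\begin{lemma}\label{lem:register}
The kernel of this game is
$$K=\Big\{x^{z,y}: z\in T,\ y\in[0,1]^k,\ F(z)+3\sum_\ell y_\ell=2k\Big\}.$$
The core is non-empty if and only if $k=0$.
\end{lemma}
\begin{proof}
First ignore the isolated triangles. Match roots to links and tips to each other, and let $W$ be the weight of this matching. The payoffs for $z=0$ are non-negative, sum to $W$, and leave no edge blocking. So the matching has maximum weight, and for $k=0$ these payoffs lie in the core. For $k>0$ the core is empty, since a core allocation would pay an isolated triangle exactly $2$, and its three edges require at least $3$. In general $\nu(V)=W+2k$, while $x^{z,y}(V)=W+F(z)+3\sum_\ell y_\ell$. So the equation in the lemma says that $x^{z,y}$ is an allocation.

Let $x\in K$. By Lemma~\ref{lem:triangle} and symmetry, each isolated triangle receives a constant payoff in $[0,1]$. The pendant triangles are the only odd cycles, so no other edge is blocking, and links and probes form trivial blocks. Every root $a$ has $x(a)\le2$. Otherwise all its edges would have positive excess, by $x\geq0$ and \eqref{eq:tips}, contradicting $(\dagger)$.

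The links of $j$ are twins; let $z_j$ be their common payoff. If $z_j=0$, then both roots of $j$ receive exactly $2$. If $z_j>0$, then $r_j$ has a neutral edge to a root. That root has a neutral edge to $r_j'$ too, so it is secure, and by $(\dagger)$ both edges at $r_j$ are neutral. In either case $x(a_j)=x(a_j')=2-z_j$. Hence $z_j\in[0,2]$, all roots are secure, and \eqref{eq:tips} gives the stated payoffs of the tips.

Let $p$ be a probe for $\tau$. An edge of weight $2-c$ from $p$ to a root of $j$ has excess $x(p)-(z_j-c)\geq0$. So $x(p)\ge\tau(z)$. If $x(p)>0$, then by $(\dagger)$ two edges at $p$ are neutral, and at least one of them is not the extra edge. Thus $x(p)=\tau(z)$ in all cases. The extra edge, if present, is not blocking, so its constraint holds. This proves that $x=x^{z,y}$ with $z\in T$.

Conversely, let $x^{z,y}$ be an allocation. It is non-negative, satisfies \eqref{eq:tips}, and has blocking edges only in pendant triangles. So distinct roots and links lie in distinct blocks, and the neutral edges between them make all of them secure. A probe receives $0$, or has neutral edges to both roots of a register attaining the maximum in its term. A node of an isolated triangle lies in a non-trivial block or has neutral edges to two trivial blocks. So Lemma~\ref{lem:triangle} applies. \qed
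\end{proof}

\subsection{Encoding a Complex in One Equation}

\begin{lemma}\label{lem:zero}
Let $f$ be an integer linear combination of terms in $z\in[0,2]^J$. There is a matching game with weights in $\{1,2,4\}$ and non-empty core whose kernel is mapped homeomorphically onto $\{z\in[0,2]^J:f(z)=0\}$ by a coordinate projection.
\end{lemma}
\begin{proof}
For each term $\tau$ of $f$, add a register with value $z_\tau$. Add the constraint $z_\tau\le\tau$, and the constraint $\alpha\le z_\tau$ for each atom $\alpha$ of $\tau$. Together they say that $z_\tau=\tau(z)$, and on $T$ each of them contributes $z_\tau$ to $F$. A copy of $z_\tau$ in $\mathcal S$ contributes a further $z_\tau$, and a copy in $\mathcal A$ contributes $-2z_\tau$. So we can give $z_\tau$ any integer coefficient, and obtain $F=f$ on $T$. Apply Lemma~\ref{lem:register} with $k=0$, and project to the payoffs of the links $r_j$, $j\in J$. \qed
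\end{proof}

Any function built from atoms by maxima and minima is an integer combination of terms. Indeed, by distributivity it is a minimum of terms $\tau_1,\dots,\tau_r$, and
$$\min_{\ell\in[r]}\tau_\ell=\sum_{\varnothing\ne L\subseteq[r]}(-1)^{|L|+1}\max_{\ell\in L}\tau_\ell .$$
If $g,g'$ are two such functions, then $|g-g'|=\max\{g,g'\}-\min\{g,g'\}$ is also an integer combination of terms.

For a complex $\Delta$ with vertex set $[m]$, define
$$X(\Delta):=\{z\in[0,1]^m:\supp(z)\in\Delta,\ \max_i z_i=1\}.$$
The map $z\mapsto z/\sum_iz_i$ is a homeomorphism from $X(\Delta)$ to $\Delta$.

\begin{proof}[of Theorem~\ref{thm:main}]
A point of $[0,1]^m$ lies in $X(\Delta)$ if and only if some coordinate is $1$ and every non-face of $\Delta$ contains an index $i$ with $z_i=0$. Let $X$ be the image of $X(\Delta)$ under the reflection $z_1\mapsto1-z_1$. Then $0\in X$, and $X$ is cut out of $[0,1]^m$ by finitely many conditions of the form
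\begin{equation}\label{eq:clause}
z_i=1\text{ for some }i\in I,\quad\text{or}\quad z_i=0\text{ for some }i\in N.
\end{equation}
Here $N\ne\varnothing$, because $0\in X$.

We assign a penalty to each condition. Put $B:=\min_{i\in N}z_i$. If $I=\varnothing$, the penalty is $B$. Otherwise put $A:=\max_{i\in I}z_i$, introduce a new variable $h\in[0,2]$, and take the penalty
$$\big|\min\{h,1\}-\min\{A,1\}\big|+\big|(h-1)^+-B\big|.$$
The first summand equals $|h-A|-|(h-1)^+-(A-1)^+|$, and $(A-1)^+$ is a term. So every penalty is an integer combination of terms. For $z\in[0,1]^m$, the displayed penalty vanishes if and only if $\min\{h,1\}=A$ and $(h-1)^+=B$. These equations have a solution exactly when $A=1$ or $B=0$, which is \eqref{eq:clause}. The solution is then unique, namely $h=A+B$.

Let $f$ be the sum of all penalties and of $\sum_{i\in[m]}(z_i-1)^+$. All summands are non-negative. Hence the zero set of $f$ is the graph of a continuous map defined on $X$, and so it is homeomorphic to $\Delta$. Lemma~\ref{lem:zero} finishes the proof. \qed
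\end{proof}

\subsection{Unit Weights}

Part (ii) of Theorem~\ref{thm:unit} is another application of Lemma~\ref{lem:register}, and we prove it in Appendix~\ref{app:proofs}. Part (i) uses a different graph. It has many odd cycles, and unwanted blocks are excluded by parity. We give all edges weight $2$, which only rescales the kernel.

Let $\Gamma$ be a graph on $[m]$, $m\ge1$, and let $h$ be an odd positive integer. We build a graph $G(\Gamma,h)$.
\begin{itemize}
\item For each $i\in[m]$, take two \emph{roots} $a_i,a_i'$, and attach $m$ pendant triangles to each. A root together with its tips is a \emph{flower}.
\item For each $i\in[m]$, take two adjacent \emph{guards} $g_i,g_i'$, and join both to $a_i$ and $a_i'$.
\item For each edge $ij$ of $\Gamma$, join both roots of $i$ to both roots of $j$.
\item Add a clique $H$ on $h$ nodes, and join all of them to all roots.
\end{itemize}
For $\lambda\in\R^m_{\geq0}$, let $\mu_i$ be the maximum of $\lambda_j$ over the neighbours $j$ of $i$ in $\Gamma$, or $0$ if there are none. Define
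$$f(\lambda):=4m\sum_i\lambda_i-2\sum_i\mu_i-h\max_i\lambda_i .$$

\begin{lemma}\label{lem:parity}
The game on $G(\Gamma,h)$ has an empty core. Its leastcore is a single point, which is isolated in $K$. The map $x\mapsto(x(g_i)-1)_{i\in[m]}$ is a homeomorphism from the rest of $K$ onto
$$L:=\{\lambda\in[0,1]^m:\supp(\lambda)\text{ is independent in }\Gamma,\ f(\lambda)=1\}.$$
\end{lemma}
\begin{proof}
Let $n:=|V|$. For $t\in H$, the graph $G-t$ has a perfect matching that uses the edges $a_ig_i$, $a_i'g_i'$ and the edges between tips. We can expose $a_i$ instead of $t$ by using $ta_i'$ and $g_ig_i'$, and then expose a tip of $a_i$ instead by matching $a_i$ to the other tip. We can expose $g_i$ by using $ta_i$. By symmetry, $G-v$ has a perfect matching for every $v$.

Hence $\nu(V)=n-1$, and $\ex(x,V\setminus\{v\})=-x(v)$ for every allocation $x$. The constant allocation $\eta$ has $\eps(\eta)=-(n-1)/n$, and every other allocation has a larger maximum payoff. So $P=\{\eta\}$ and the core is empty. Being the nucleolus, $\eta$ lies in $K$.

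Let $x\in K$ and put $d(v):=1-x(v)$. Then $d(V)=1$, and an edge $uv$ has excess $-d(u)-d(v)$. By Lemma~\ref{lem:blocks}(iii), $d$ is a positive constant on each non-trivial block. By \eqref{eq:tips}, a tip of a root $a$ has value $d(a)^+$. The guards of $i$ are twins, and so are the nodes of $H$. It follows that a non-trivial block is a union of some flowers, some guard pairs, and possibly $H$. Also, $(\dagger)$ applies to every node with $d<0$. Such a node has a neutral edge, and its neutral edges cannot all lead into one non-trivial block.

\smallskip
\noindent\textbf{Case 1:} \emph{some non-trivial block $B$ is not a flower.} Suppose that $a_i\in B$ and $a_i'\notin B$. Since $B$ is connected, $a_i$ has a neighbour in $B$ outside its flower. This node is adjacent to $a_i'$, so $d(a_i')<0$. The tips of $a_i'$ have $d=0$. Its other neighbours are adjacent to $a_i$, so they lie in $B$ or have $d<0$. Thus all neutral edges at $a_i'$ lead into $B$, which is impossible.

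By symmetry, the flowers in $B$ come in pairs. As $|B|$ is odd, $H\subseteq B$. The same argument applies to any non-trivial block that is not a flower, so $B$ is the only one, and guards outside $B$ have $d\le0$. Roots outside $B$ are adjacent to $H$, so they have $d<0$, and their tips have $d=0$. A root outside $B$ would therefore have neutral edges only into $B$. So $B$ contains all flowers. Now a guard outside $B$ would have $d<0$, as would its twin, and again its neutral edges would all lead into $B$. Hence $B=V$ and $x=\eta$.

\smallskip
\noindent\textbf{Case 2:} \emph{every non-trivial block is a flower.} The edge $g_ig_i'$ is not blocking, so $\lambda_i:=-d(g_i)\ge0$. If $\lambda_i>0$, the neutral edges at $g_i$ lead to roots with $d>0$, which are secure. So $(\dagger)$ gives $d(a_i)=d(a_i')=\lambda_i$. If $\lambda_i=0$, both roots of $i$ have $d\le0$. Thus $\supp(\lambda)$ is independent in $\Gamma$. It is non-empty, since the core is empty and so some edge is blocking.

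A node of $H$ has $d\le-\max_i\lambda_i<0$, and equality holds because it has a neutral edge. Likewise, if $\lambda_i=0$, a root of $i$ has $d\le-\mu_i$. Were this inequality strict, the root would have $d<0$ and no neutral edge. Altogether,
\begin{equation}\label{eq:d}
d=\begin{cases}\lambda_i-\mu_i&\text{on the roots of }i,\\ \lambda_i&\text{on their tips},\\ -\lambda_i&\text{on the guards of }i,\\ -\max_j\lambda_j&\text{on }H.\end{cases}
\end{equation}
Summing gives $f(\lambda)=d(V)=1$, and $x\ge0$ gives $\lambda\le1$. So $\lambda\in L$.

\smallskip
Conversely, for $\lambda\in L$, formula \eqref{eq:d} defines an allocation $x\geq0$ that satisfies \eqref{eq:tips} and has blocking edges only inside flowers. Every node with $d<0$ has neutral edges to both roots of some $j\in\supp(\lambda)$, and these lie in different blocks. Every node with $d>0$ lies in a non-trivial block. A root with $d=0$ has neutral edges to its tips, which form trivial blocks. All these nodes are secure. The remaining nodes come in pairs of twins joined by a neutral edge, so each pair is secure or is a couple with equal values of $\sigma$. The allocation is critical by the argument in Lemma~\ref{lem:triangle}, so $x\in K$ by Lemma~\ref{lem:local}.

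These allocations depend continuously on $\lambda$ and differ from $\eta$. Since $L$ is compact, $\eta$ is isolated. \qed
\end{proof}

Let $\Delta_\Gamma$ be the complex of independent sets of $\Gamma$. Since $f$ is positively homogeneous, the map $\lambda\mapsto\lambda/\max_i\lambda_i$ is a homeomorphism from $L$ onto
\begin{equation}\label{eq:Y}
Y:=\{z\in X(\Delta_\Gamma):f(z)\ge1\},
\end{equation}
with inverse $z\mapsto z/f(z)$.

\begin{proof}[of Theorem~\ref{thm:unit}(i)]
Let the nodes of $\Gamma$ be the non-empty faces of $\Delta$, two being adjacent if neither contains the other. Then $\Delta_\Gamma$ is the barycentric subdivision of $\Delta$. Take $h=1$. On $X(\Delta_\Gamma)$ we have $f\ge4m-2m-1\ge1$. So $Y=X(\Delta_\Gamma)$, which is homeomorphic to $\Delta$. \qed
\end{proof}

A larger clique $H$ discards the small independent sets. This gives the PSPACE-hardness in Corollary~\ref{cor:hard}; see Appendix~\ref{app:proofs}.

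\paragraph{Open Questions}
Theorem~\ref{thm:main} uses three weights and a non-empty core, and Theorem~\ref{thm:unit} gives the homeomorphism type only after adding a point. Is the circle homeomorphic to the kernel of a matching game with unit weights, or of one with empty core? It would also be interesting to know which contractible complexes occur as $K\cap P$.

\begin{thebibliography}{99}
\bibitem{BV14} Balkenborg, D., Vermeulen, D.: Universality of Nash components. Games Econ. Behav. 86, 67--76 (2014)
\bibitem{BHIM10} Bateni, M., Hajiaghayi, M., Immorlica, N., Mahini, H.: The cooperative game theory foundations of network bargaining games. In: ICALP (2010). arXiv:1004.4317
\bibitem{BBJPY23} Benedek, M., Bir\'o, P., Johnson, M., Paulusma, D., Ye, X.: The complexity of matching games: a survey. J. Artif. Intell. Res. 77, 459--485 (2023)
\bibitem{Br73} Bruck, R.E.: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Amer. Math. Soc. 179, 251--262 (1973)
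\bibitem{Da03} Datta, R.S.: Universality of Nash equilibria. Math. Oper. Res. 28, 424--432 (2003)
\bibitem{DM65} Davis, M., Maschler, M.: The kernel of a cooperative game. Naval Res. Logist. Quart. 12, 223--259 (1965)
\bibitem{Dr98} Driessen, T.S.H.: A note on the inclusion of the kernel in the core of the bilateral assignment game. Int. J. Game Theory 27, 301--303 (1998)
\bibitem{FKK01} Faigle, U., Kern, W., Kuipers, J.: On the computation of the nucleolus of a cooperative game. Int. J. Game Theory 30, 79--98 (2001)
\bibitem{IDH11} Ito, T., Demaine, E.D., Harvey, N.J.A., Papadimitriou, C.H., Sideri, M., Uehara, R., Uno, Y.: On the complexity of reconfiguration problems. Theor. Comput. Sci. 412, 1054--1065 (2011)
\bibitem{KBBCM11} Kanoria, Y., Bayati, M., Borgs, C., Chayes, J., Montanari, A.: Fast convergence of natural bargaining dynamics in exchange networks. In: SODA (2011)
\bibitem{KP03} Kern, W., Paulusma, D.: Matching games: the least core and the nucleolus. Math. Oper. Res. 28, 294--308 (2003)
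\bibitem{KT08} Kleinberg, J., Tardos, \'E.: Balanced outcomes in social exchange networks. In: STOC (2008)
\bibitem{KPT20} K\"onemann, J., Pashkovich, K., Toth, J.: Computing the nucleolus of weighted cooperative matching games in polynomial time. Math. Program. 183, 555--581 (2020). arXiv:1803.03249
\bibitem{Ko67} Kopelowitz, A.: Computation of the kernels of simple games and the nucleolus of $n$-person games. Research Memorandum 31, Hebrew University of Jerusalem (1967)
\bibitem{LP86} Lov\'asz, L., Plummer, M.D.: Matching Theory. North-Holland (1986)
\bibitem{MP66} Maschler, M., Peleg, B.: A characterization, existence proof and dimension bounds for the kernel of a game. Pacific J. Math. 18, 289--328 (1966)
\bibitem{MPS71} Maschler, M., Peleg, B., Shapley, L.S.: The kernel and bargaining set for convex games. Int. J. Game Theory 1, 73--93 (1971)
\bibitem{Ra58} Rabin, M.O.: Recursive unsolvability of group theoretic problems. Ann. of Math. 67, 172--194 (1958)
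\bibitem{Ro84} Rochford, S.C.: Symmetrically pairwise-bargained allocations in an assignment market. J. Econ. Theory 34, 262--281 (1984)
\bibitem{Sch69} Schmeidler, D.: The nucleolus of a characteristic function game. SIAM J. Appl. Math. 17, 1163--1170 (1969)
\bibitem{So15} Solymosi, T.: The kernel is in the least core for permutation games. Cent. Eur. J. Oper. Res. 23, 795--809 (2015)
\bibitem{St68} Stearns, R.E.: Convergent transfer schemes for $n$-person games. Trans. Amer. Math. Soc. 134, 449--459 (1968)
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[of Theorem~\ref{thm:unit}(ii)]
Let $\Delta$ have vertex set $[m]$, and fix a face $S$ of maximum size. Put $b_i:=2$ for $i\in S$ and $b_i:=1$ otherwise. Let
$$Z:=\{\zeta\in[0,1]^m:\supp(\zeta)\in\Delta\cup\{\varnothing\}\},\qquad \beta(\zeta):=\sum_ib_i\zeta_i.$$
The maximum of $\beta$ on $Z$ is $A:=2|S|\geq2$, and it is attained only at the characteristic vector of $S$.

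Take registers $0,1,\dots,m$. Impose the constraints $z_i\le z_0$ for $i\in[m]$, and $z_0\le\max_{i\in N}z_i$ for each non-empty non-face $N$. Then $T$ consists of the vectors with $z_0\in[0,2]$ and $z_i=z_0(1-\zeta_i)$ for some $\zeta\in Z$, and $\zeta$ is unique when $z_0>0$. On $T$, each constraint contributes $z_0$ to $F$.

Choose an integer $k\ge A$ with $2k+A\ge|\mathcal C|+\sum_ib_i$. Put into $\mathcal S$ exactly $b_i$ copies of $z_i$ for each $i\in[m]$, and $2k+A-|\mathcal C|-\sum_ib_i$ copies of $z_0$. Put $k+A-1$ copies of $(z_0-1)^+$ into $\mathcal A$. In the resulting graph, with $k$ isolated triangles, all weights are $2$ and the core is empty. On $T$ we have
$$F=z_0\big(2k+A-\beta(\zeta)\big)-2(k+A-1)(z_0-1)^+ .$$
For fixed $\zeta$, this function is affine in $z_0$ on $[0,1]$ and on $[1,2]$. Its values at $z_0=0,1,2$ are
$$0,\qquad 2k+A-\beta(\zeta),\qquad 2k+2-2\beta(\zeta).$$
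In particular $F\ge0$. Consider the description of $K$ in Lemma~\ref{lem:register}. Moving all $y_\ell$ linearly to their average $(2k-F(z))/(3k)$ is a deformation retraction of $K$ onto a copy of
$$R:=\{z\in T:F(z)\le2k\}.$$

Let $R_-$ and $R_+$ be the parts of $R$ with $z_0\le1$ and $z_0\ge1$. Both are finite unions of polytopes. They meet where $z_0=1$ and $\beta(\zeta)=A$, which is a single point. The set $R_-$ is star-shaped about $0$, so $R$ is homotopy equivalent to $R_+$.

Since $A\ge2$, the function $F$ is non-increasing in $z_0\in[1,2]$ for fixed $\zeta$. So raising $z_0$ to $2$, with $\zeta$ fixed, is a deformation retraction of $R_+$ onto a copy of $\{\zeta\in Z:\beta(\zeta)\ge1\}$. Scaling deforms this set onto $\{\zeta\in Z:\beta(\zeta)=1\}$. As all $b_i\geq1$, the map $\zeta\mapsto(b_i\zeta_i)_{i\in[m]}$ is a homeomorphism from the latter set onto $\Delta$. \qed
\end{proof}

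\begin{proof}[of Corollary~\ref{cor:hard}]
It is undecidable whether a finite presentation defines the trivial group~\cite{Ra58}. From a presentation one can compute a connected complex with that fundamental group, and the construction for Theorem~\ref{thm:unit}(ii) is effective. This proves the second claim.

For the first claim we reduce from the following PSPACE-complete problem~\cite{IDH11}. We are given a graph $\Gamma$ on $[m]$, an integer $\kappa\in[m]$, and two independent sets of size at least $\kappa$. We must decide whether one can be turned into the other by adding or deleting one node at a time, through independent sets of size at least~$\kappa$.

Take $G(\Gamma,h)$ with $h:=4m(\kappa-1)+1$. It has $O(m^2)$ nodes. For a non-empty independent set $I$, with characteristic vector $\chi^I$ and neighbourhood $N_\Gamma(I)$, we have
$$f(\chi^I)=4m(|I|-\kappa+1)-2|N_\Gamma(I)|-1.$$
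So $\chi^I$ lies in the set $Y$ of \eqref{eq:Y} if and only if $|I|\ge\kappa$. The corresponding point of $K$ is given by \eqref{eq:d} with $\lambda=\chi^I/f(\chi^I)$.

The simplices $\conv\{\chi^{I_1},\dots,\chi^{I_r}\}$, for chains $I_1\subset\dots\subset I_r$ of non-empty independent sets, triangulate $X(\Delta_\Gamma)$, and $f$ is linear on each of them. So $Y$ meets each simplex in a convex set, which contains a vertex of the simplex if it is non-empty. Hence two vertices lie in the same component of $Y$ if and only if they are joined by a sequence of independent sets of size at least $\kappa$ in which consecutive sets are nested. Such a sequence can be refined to single additions and deletions. By Lemma~\ref{lem:parity}, this proves hardness.

For membership in PSPACE, choose for each ordered pair $u\neq v$ a coalition $S_{uv}$ containing $u$ but not $v$. Consider the points of $K$ at which every $S_{uv}$ attains the minimum defining $s_{uv}$. They form a polytope, each of whose defining inequalities has polynomial encoding length. These polytopes cover $K$, and each is named by polynomially many bits. If two of them intersect, their intersection has a vertex of polynomial encoding length, and a guessed common point can be checked in polynomial space. So a nondeterministic machine can walk from a polytope containing the first point to one containing the second in polynomial space. Savitch's theorem finishes the proof. \qed
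\end{proof}

\section{Example of a Matching Game With Disconnected Kernel}\label{app:example}

Take the complete bipartite graph with sides $\{a,a'\}$ and $\{r,r',p\}$, attach a pendant triangle with tips $b,b'$ at $a$, and give all nine edges weight $2$. This is the register graph with one register $z$, $\mathcal S=(z)$, $\mathcal A=((z-1)^+)$, no constraints, and $k=0$. The function $F(z)=z-2(z-1)^+$ vanishes exactly at $z=0$ and $z=2$. By Lemma~\ref{lem:register}, the kernel consists of the two allocations
$$(2,2,0,0,0,1,1)\qquad\text{and}\qquad(0,0,2,2,2,0,0),$$
with coordinates in the order $a,a',r,r',p,b,b'$. The first lies in the core and is the nucleolus. At the second, the triangle is a block and $s_{uv}=-2$ for all $u\ne v$. It gives the entire value of the game to the three players who receive nothing in the nucleolus.

\end{document}
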